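# Inexact Moment Representation: a Sharp Lower Bound for Archimedean Quadratic Modules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q$ be a finitely generated Archimedean quadratic module defining a nonempty set $S$, and let $m$ be the dimension of its support. Baldi and Mourrain proved that moment relaxations of high order annihilate the real radical $J$ of the support, and that they are exact when $m=0$. We determine how far this extends to a polynomial $p$ that vanishes on $S$ but is not in $J$.

The largest value given to $p^2$ by a normalized functional of order $d$ lies between $\exp(-Cd^{2m-2})$ and $\exp(-cd)$, with constants depending on the instance. If $S$ is finite and $m>0$, the same bounds hold for the distance from the relaxation to the measures on $S$. Neither bound can be improved: for every integer $k\ge1$ we give constraints of degree at most two in $\lceil k/2\rceil+1$ variables which define a single point, and a linear objective with relaxation error $\exp(-\Theta(d^k))$. For $m=2$, the value on $p^2$ always decays as $\exp(-\Theta(d))$ or as $\exp(-\Theta(d^2))$.

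## 1 Introduction

Given $f$ and $\mathbf g=(g_1,\dots,g_s)$ in $\mathbb R[\mathbf X]=\mathbb R[X_1,\dots,X_n]$, consider the problem

$$f^*=\inf\{f(x)\mid x\in S\},\qquad S=\mathcal S(\mathbf g)=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_s(x)\ge0\}.$$

The quadratic module $Q=\mathcal Q(\mathbf g)$ consists of the polynomials $s_0+\sum s_ig_i$, where the $s_i$ are sums of squares. Requiring each summand to have degree at most $t$ gives $Q_t$. **Throughout, $S$ is nonempty and $Q$ is Archimedean**, that is, $r-\|\mathbf X\|^2\in Q$ for some real $r$.

Let $\mathcal L_t(\mathbf g)$ be the cone of linear functionals on $\mathbb R[\mathbf X]_t$ that are nonnegative on $Q_t$, and let $\mathcal L^{(1)}_t(\mathbf g)$ be its section $\sigma(1)=1$. Lasserre's Sum of Squares (SoS) and Moment Matrix (MoM) relaxations [Las01] have values

$$f^*_{\mathrm{SoS},d}=\sup\{\lambda\mid f-\lambda\in Q_{2d}\}\ \le\ f^*_{\mathrm{MoM},d}=\inf\{\sigma(f)\mid\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)\}\ \le\ f^*.$$

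We write $\sigma^{[t]}$ for the restriction of $\sigma$ to degree $t$, and $\mathbf e_\xi$ for evaluation at $\xi$. Put

$$\operatorname{supp}Q=Q\cap-Q,\qquad J=\sqrt[\mathbb R]{\operatorname{supp}Q},\qquad m=\dim\mathbb R[\mathbf X]/\operatorname{supp}Q .$$

Baldi and Mourrain show that the kernel of a generic moment matrix of suitable order generates $J$. If $m=0$, they show that the truncated functionals come from measures on $S$, so that the MoM relaxation is exact [BM20, Th. 2.5, 2.6, 3.1].

The ideal $J$ equals the vanishing ideal $\mathcal I(S)$ when $m\le1$ or $Q$ is a preordering [Mar08]. In general it can be smaller, even when $S$ is a point [Sch05]. The following quantity measures what is then lost.

**Definition 1.1 (Defect).** The *defect* of $p\in\mathbb R[\mathbf X]$ at order $d\ge\deg p$ is
$$\varepsilon_d(p)=\sup\{\sigma(p^2)\mid\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)\}.$$

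The defect is nonincreasing in $d$, and it is eventually zero if $p\in J$. We study how fast, and how slowly, it can tend to zero for $p\in\mathcal I(S)\setminus J$.

Earlier results on finite sets give conditions for finite convergence [LLR08; Nie13; BM20]. Without such conditions, the general error bounds are inverse polynomial [BM23], with worst case $(\log d)^4/d^2$ [BGH+26; ZG26]. The lower bounds in these last two works and in [Ste96; BS24] are also inverse polynomial, and they concern particular instances. Baldi and Kočvara [BK26] observe geometric convergence numerically in one example. We know of no earlier example where convergence is proved to be faster than geometric without being finite.

Our main result is the lower bound $\exp(-Cd^{2m-2})$, valid for every $p\in\mathcal I(S)\setminus J$, together with examples attaining it for each $m\ge2$. Section 2 proves this bound and the complementary upper bounds. Section 3 applies them to finite feasible sets, to finite sets of minimizers and to the conditioning of moment matrices. Section 4 gives the examples.

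The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on all the fixed data but not on $d$.

## 2 Geometry of Inexact Moments

**Theorem 2.1.** *Let $p\in\mathcal I(S)\setminus J$. For all large $d$,*
$$\exp(-Cd^{2m-2})\ \le\ \varepsilon_d(p)\ \le\ \exp(-cd).$$
*Moreover, either $\varepsilon_d(p)=\exp(-\Theta(d))$, or $\varepsilon_d(p)\le\exp(-cd^2)$ for all large $d$. In particular, if $m=2$ then $\varepsilon_d(p)=\exp(-\Theta(d^k))$ with $k=1$ or $k=2$.*

The lower bound comes from a quantitative form of the Bröcker–Prestel local-global principle. The use of that principle for quadratic modules is due to Jacobi and Prestel [JP01], and its reduction to prime divisors goes back to Schülting [Schü86]. We also use the classical device of making a Hankel matrix positive definite through a strongly log-convex diagonal, as in [Fri85].

### 2.1 Positive functionals on function fields

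In this subsection $K$ is a real, finitely generated extension of $\mathbb R$, and $m\ge1$ denotes its transcendence degree. All valuations are trivial on $\mathbb R$.

Choose a finitely generated $\mathbb R$-algebra $A$ with fraction field $K$. Let $A_d$ be the space of polynomials of degree at most $d$ in fixed generators of $A$. The complex variety $V$ of $A$ is irreducible, because $K$ is real. Choose a compact $\Omega\subset V$ with nonempty interior, and put $\|a\|=\max_\Omega|a|$.

We use Sadullaev's inequality [Sad83]: if $\Omega_1,\Omega_2\subset V$ are compact and $\Omega_1$ is not pluripolar in $V$, then

$$\max_{\Omega_2}|a|\le C^d\max_{\Omega_1}|a|\qquad(a\in A_d).\tag{1}$$

Sets with interior points are not pluripolar, and neither are real cubes in local holomorphic coordinates.

**Definition 2.2.** A tuple $\mathbf u$ of nonzero elements of $A$ *has exponent* $\kappa\ge1$ if for every $d$ there is a linear map $\lambda\colon A\to\mathbb R$ with
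$$|\lambda(a)|\le e^{O(d^\kappa)}\|a\|\quad(a\in A),\qquad \lambda(u_ia^2)\ge\|a\|^2\quad(a\in A_d,\text{ all }i).$$

It suffices to treat large $d$. By rescaling $\lambda$, a lower bound $e^{-O(d^\kappa)}\|a\|^2$ also suffices.

**Lemma 2.3.** *This property depends only on $K$ and on the classes of the $u_i$ modulo squares of $K$.*

*Proof.* Suppose that it holds for $(A,\Omega,\mathbf u)$. Let $(A',\Omega',\mathbf u')$ be another choice, with norm $\|\cdot\|'$ and $u_i'=u_iw_i^2$. Take $0\ne h\in A$ clearing the denominators of the $w_i$ and of the generators of $A'$. Then $h^eA'_e\subset A_{O(e)}$.

Choose a closed coordinate ball in a Zariski open set common to both varieties, on which $h$ and the $w_i$ have no zeros or poles. Comparing both norms with the maximum on this ball by (1) gives
$$\|h^{4d}a\|\le e^{O(d)}\|a\|'\quad(a\in A'_{4d}),\qquad \|h^{2d}w_ia\|\ge e^{-O(d)}\|a\|'\quad(a\in A'_d).$$

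Take $\lambda$ for a large enough degree $O(d)$, and set $\lambda'(a)=\lambda(h^{4d}a)$ on $A'_{4d}$. For $d$ large and $a\in A'_d$,
$$\lambda'(u_i'a^2)=\lambda\big(u_i(h^{2d}w_ia)^2\big)\ge e^{-O(d)}(\|a\|')^2 .$$
Extend $\lambda'$ to $A'$ by Hahn–Banach. ∎

A tuple $\mathbf u$ in a field is *strongly anisotropic* if $\sum_{i,j}u_ia_{ij}^2=0$ forces all $a_{ij}=0$. Over $\mathbb R$ this means that it is *definite*: its entries have the same strict sign.

Given a valuation, group the $u_i$ by their values modulo twice the value group. In each group, divide by a common element and by squares to obtain units, and take residues. The resulting tuples are the *residue forms* of $\mathbf u$.

**Lemma 2.4.** *Suppose that all residue forms of $\mathbf u$ at a nontrivial valuation of $K$ are strongly anisotropic. Then the valuation has a centre $\xi$ on a smooth model of $K$, with regular parameters $t_1,\dots,t_r$, $r\ge1$, such that:*

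- *up to squares, $u_i=w_it^{\gamma_i}$, with $w_i$ a unit at $\xi$ and $\gamma_i\in\{0,1\}^r$;*
- *for each $\gamma$, the tuple $(w_i(\xi))_{\gamma_i=\gamma}$ is strongly anisotropic over the residue field $\mathbb R(\xi)$.*

*Proof.* By [Hir64] there is a smooth projective model on which the divisors of the $u_i$ are supported on a simple normal crossings divisor. This gives the first assertion. The field $\mathbb R(\xi)$ embeds in the residue field of the valuation. There each tuple $(w_i(\xi))_{\gamma_i=\gamma}$ is part of a residue form, up to squares and a common factor. ∎

The next proposition gives three ways to construct functionals.

**Proposition 2.5.**

1. *If all $u_i$ have the same sign at some ordering of $K$, then $\mathbf u$ has exponent $1$.*
2. *If all residue forms of $\mathbf u$ are definite at some valuation with residue field $\mathbb R$, then $\mathbf u$ has exponent $2$.*
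3. *Let $m\ge2$, and let $E$ be a prime divisor with real function field on a smooth model, with uniformizer $t$. Write $u_i=t^{e_i}w_i$ up to squares, with $e_i\in\{0,1\}$ and $w_i$ a unit along $E$. If both residue forms $(w_i|_E)_{e_i=e}$, $e=0,1$, have exponent $\kappa$, then $\mathbf u$ has exponent $\kappa+2$.*

An empty tuple has every exponent, with $\lambda=0$.

*Proof of 1.* By the Artin–Lang theorem, all $u_i$ have the same strict sign at some smooth real point. Take real local coordinates there. Let $\Omega$ be a closed polydisc around the point, and let $B$ be a small real cube in its interior on which no $u_i$ vanishes.

For $a\in A_d$, (1) gives $\max_B|a|\ge C^{-d}\|a\|$. By Cauchy's estimates, $a$ has Lipschitz constant $O(\|a\|)$ on $B$. Hence $\int_Ba^2\ge e^{-O(d)}\|a\|^2$, and $\lambda=\pm\int_B$ works. ∎

*Proof of 2.* The centre $\xi$ in Lemma 2.4 is now a real point, so $r=m$. Let $A$ be the ring of a small affine neighbourhood of $\xi$. Rescale the $t_j$ so that we can take for $\Omega$ the closed unit polydisc in these coordinates. Multiplying the $u_i$ by positive constants, we may assume $w_i(\xi)=\chi(\gamma_i)$, where $\chi\colon\mathbb N^m\to\{\pm1\}$ depends only on parities.

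The Taylor coefficients of $a\in A$ satisfy $|a_\alpha|\le\|a\|$. For $a\in A_d$, applying (1) to the polydisc of radius $1/2$ gives
$$C^{-d}\|a\|\le2^m\max_{|\alpha|\le N}|a_\alpha|+4^m(2/3)^N\|a\|.$$
So there is $N=O(d)$, with $N>d$, such that each $a\in A_d$ has an index $\alpha^*$ satisfying

$$|\alpha^*|\le N,\qquad |a_{\alpha^*}|\ge e^{-O(d)}\|a\|.\tag{2}$$

Fix $0<\theta<1$ with $\sum_{0\ne\beta\in\mathbb Z^m}\theta^{\beta\cdot\beta}\le\frac12$. Let $\rho=e^{-C_1d}$, with $C_1$ large, and $R=4N+m$. Define
$$\omega_\alpha=\rho^{|\alpha|}\theta^{-\alpha\cdot\alpha},\qquad\lambda(a)=\sum_{|\alpha|\le R}\chi(\alpha)\,\omega_\alpha a_\alpha .$$

Fix an entry $u=wt^\gamma$ and $a\in A_d$. Then $\lambda(ua^2)$ is a sum of $d^{O(1)}$ terms
$$\pm\,\omega_{\alpha+\beta+\gamma+\nu}\,w_\nu a_\alpha a_\beta,\qquad|\alpha+\beta+\gamma+\nu|\le R.$$
Put $z_\alpha=\omega_{2\alpha+\gamma}^{1/2}|a_\alpha|$ and $z^2=\sum_{|\alpha|\le2N}z_\alpha^2$. From the definition of the weights,

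$$\omega_{\alpha+\beta+\gamma+\nu}|a_\alpha a_\beta|\le(\rho\theta^{-2R})^{|\nu|}\,\theta^{(\alpha-\beta)\cdot(\alpha-\beta)}z_\alpha z_\beta.\tag{3}$$

Consider first the terms with $\nu=0$ and $|\alpha|,|\beta|\le2N$. Those with $\alpha=\beta$ sum to $z^2$. By (3) and the choice of $\theta$, the others have total absolute value at most $z^2/2$.

For $2N<|\alpha|\le R$, (2) gives $z_\alpha\le\rho^Ne^{O(d^2)}z_{\alpha^*}$, with implied constant independent of $C_1$. So $z_\alpha\le\rho z$ when $C_1$ is large. By (3), every remaining term is then at most $\rho\theta^{-2R}\|w\|z^2$ in absolute value. For $C_1$ large these terms total at most $z^2/4$.

Therefore $\lambda(ua^2)\ge z^2/4\ge e^{-O(d^2)}\|a\|^2$. The norm of $\lambda$ is at most $e^{O(d^2)}$. ∎

*Proof of 3.* Shrink the model to a smooth affine variety with ring $A$, on which $E$ has ideal $(t)$, the $w_i$ are regular, and $t,y_2,\dots,y_m$ are étale coordinates. Put $B=A/(t)$.

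The derivation $\partial/\partial t$ preserves $A$ and raises degrees by at most a constant. So for $a\in A_d$ the coefficients of the Taylor expansion $a=\sum_ja_jt^j$ satisfy $a_j\in B_{d+O(j)}$.

After rescaling $t$, take a coordinate polydisc $\Omega=\{|t|\le1\}\times\Omega_0$, and norm $B$ by the maximum on $\Omega_0$. Then $\|a_j\|\le\|a\|$. Applying (1) to $\{|t|\le\frac12\}\times\Omega_0$ gives $C^{-d}\|a\|\le2\max_{j\le N}\|a_j\|+2^{-N}\|a\|$. Hence, for some $N=O(d)$,

$$\|a\|\le2^N\max_{j\le N}\|a_j\|\qquad(a\in A_d).\tag{4}$$

By hypothesis there are functionals $\lambda_0,\lambda_1$ on $B$, of norm at most $M=e^{O(d^\kappa)}$, such that
$$\lambda_{e_i}(w_i|_E\,a_j^2)\ge\|a_j\|^2\qquad(a\in A_d,\ j\le N).$$
Choose $\theta=e^{-O(d^\kappa)}$ with $\theta\le2^{-N}$ and $\theta M(2N+2)^3\max_i\|w_i\|\le\frac12$. With $R=4N+3$, set
$$\omega_j=\theta^{\,j(2R-j)}\quad(0\le j\le R),\qquad\lambda(a)=\sum_{j=0}^{2N+1}\omega_j\,\lambda_{j\bmod2}(a_j).$$
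These weights satisfy $\omega_{j+1}\le\theta\omega_j$ and $\omega_{j+k+e}=\theta^{(j-k)^2}(\omega_{2j+e}\,\omega_{2k+e})^{1/2}$.

Fix an entry $u=t^ew$ and $a\in A_d$. Put $z_j=\omega_{2j+e}^{1/2}\|a_j\|$ and $z=\max_{j\le N}z_j$. By (4), $z_j\le\theta2^Nz\le z$ also for $N<j\le2N+1$. With $w_l$ denoting the Taylor coefficients of $w$,
$$\lambda(ua^2)=\sum_{j+k+l+e\le2N+1}\omega_{j+k+l+e}\,\lambda_{(j+k+l+e)\bmod2}(w_la_ja_k).$$

The terms with $l=0$ and $j=k$ occur exactly for $j\le N$, and their sum is at least $z^2$. Every other term has absolute value at most
$$\theta^{\,l+(j-k)^2}M\|w\|z_jz_k\le\theta M\|w\|z^2,$$
and there are at most $(2N+2)^3$ of them. Thus
$$\lambda(ua^2)\ge\tfrac12z^2\ge\tfrac12\theta^{R^2}4^{-N}\|a\|^2=e^{-O(d^{\kappa+2})}\|a\|^2 .$$
The norm of $\lambda$ is at most $(2N+2)M$. ∎

**Theorem 2.6.** *Every strongly anisotropic tuple over $K$ has exponent $2m-1$.*

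*Proof.* The Bröcker–Prestel principle [Brö74; Pre84, Th. 8.12] says that a strongly anisotropic tuple either has constant sign at some ordering, or stays strongly anisotropic over the henselization at some nontrivial valuation with real residue field. In the first case, apply Proposition 2.5(1).

In the second case, Hensel's lemma shows that all residue forms are strongly anisotropic, so Lemma 2.4 applies. If $m=1$, then $\xi$ is a real point with definite residue forms. On one of the two sides of $\xi$ all $u_i$ have the same sign, and we are back in the first case.

If $m\ge2$, let $E$ be the prime divisor $t_1=0$ through $\xi$. The parameters $t_2,\dots,t_r$ define a lexicographic valuation of $\mathbb R(E)$ with residue field $\mathbb R(\xi)$. Suppose that a residue form of $\mathbf u$ along $E$ satisfied a nontrivial relation $\sum\bar u_ia_{ij}^2=0$. Its terms of least value would all have the same $\gamma_i$, and their leading coefficients would contradict Lemma 2.4.

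So both residue forms along $E$ are strongly anisotropic, and $\mathbb R(E)$ is real. By induction they have exponent $2m-3$. Proposition 2.5(3) concludes. ∎

### 2.2 The lower bound

We return to $Q$. For a prime ideal $\mathfrak p\subset\mathbb R[\mathbf X]$, let $K_{\mathfrak p}$ be the fraction field of $\mathbb R[\mathbf X]/\mathfrak p$. Let $\mathbf g_{\mathfrak p}$ be the tuple formed by $1$ and the nonzero classes of the $g_i$.

**Lemma 2.7.** *If $\mathbf g_{\mathfrak p}$ has exponent $\kappa$ and $p\notin\mathfrak p$, then $\varepsilon_d(p)\ge\exp(-O(d^{\kappa-1}))$.*

*Proof.* Take $\lambda$ for degree $d(1+\deg p)$ and pull it back to $\mathbb R[\mathbf X]$. The numbers $\mu_j=\lambda(p^{2j})$, $0\le j\le d$, are positive. They satisfy $\mu_0\le e^{O(d^\kappa)}$ and $\mu_d\ge\|p\|^{2d}$. Hence $\mu_{j+1}/\mu_j\ge e^{-O(d^{\kappa-1})}$ for some $j<d$.

The functional $b\mapsto\lambda(p^{2j}b)/\mu_j$ belongs to $\mathcal L^{(1)}_{2d}(\mathbf g)$, and its value at $p^2$ is this ratio. ∎

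*Proof of the lower bound in Theorem 2.1.* Choose a minimal prime $\mathfrak p$ over $\operatorname{supp}Q$ with $p\notin\mathfrak p$. By [Mar08, Prop. 2.1.7], $(Q+\mathfrak p)\cap-(Q+\mathfrak p)=\mathfrak p$. So $\mathbf g_{\mathfrak p}$ is strongly anisotropic.

If $K_{\mathfrak p}$ had transcendence degree zero, $\mathfrak p$ would be a point of $S$ at which $p\neq0$, which is impossible. The transcendence degree therefore lies between $1$ and $m$. Apply Theorem 2.6 and Lemma 2.7. ∎

### 2.3 The upper bounds

We multiply a functional by a square so that finitely many polynomials become nearly constant. The next lemma is a simultaneous version of the scalar fixing lemma of Barak, Kothari and Steurer [BKS17, §6]. Zhao and Gan [ZG26, §5] remove products of constraints at a similar logarithmic cost in degree, using rational approximation.

**Lemma 2.8.** *Fix $q_0,\dots,q_r\in Q$ and $\ell\ge1$. Let $d$ be large, $\delta>0$ small, $v_i=q_i+\delta$ and $\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)$. There is $a\in\mathbb N^{r+1}$, with all $a_i\ge cd$ and $\deg v^{2a}\le d$, such that $\tau(b)=\sigma(v^{2a}b)/\sigma(v^{2a})$ satisfies*

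$$\tau(v_i^j)\le\delta^{-C/d}\,\tau(v_i)^j\quad(|j|\le2\ell,\text{ all }i),\qquad\tau(v_0)\ge\delta^{1/2}\sigma(q_0).\tag{5}$$

*The constants do not depend on $\delta$ or $\sigma$.*

The functional $\tau$ is defined on the rational functions $b$ with $v^{2a}b\in\mathbb R[\mathbf X]_{2d}$. It is nonnegative on $q/v^{2\beta}$ for $q\in Q_d$ and $0\le\beta\le a$.

*Proof.* For small $\delta$, the polynomials $v_i-\delta$, $v_i^2-\delta^2$ and $\delta^{-2}-v_i^2$ lie in one fixed truncation of $Q$. The last of these uses the Archimedean property.

Put $\Lambda=\log(1/\delta)$ and $\phi(a)=\log\sigma(v^{2a})$. Whenever $\deg v^{2a}\le d$, the value $\phi(a)$ is finite, and it changes by at most $2\Lambda$ under a unit step. Since $v_i\in Q$, Cauchy–Schwarz shows that $j\mapsto\sigma(v_i^jv^{2a})$ is log-convex in this degree range.

Let $M=8r+1$ and $D=\lfloor c_0d\rfloor$, with $c_0$ so small that $\deg v^{2a}\le d$ whenever all $a_i\le(M+2)D$. Consider the box
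$$MD\le a_0<(M+1)D,\qquad D\le a_i<2D\quad(i\ge1).$$
Write $\partial_i\phi(a)=\phi(a+e_i)-\phi(a)$, where $e_i$ is the $i$-th unit vector, and
$$\Delta_i(a)=\partial_i\phi(a+\ell e_i)-\partial_i\phi(a-(\ell+1)e_i)\ge0 .$$
Along a line of the box in direction $i$, the sum of the $\Delta_i$ telescopes and is at most $4(2\ell+1)\Lambda$. So some $a$ in the box has $\sum_i\Delta_i(a)=O(\Lambda/d)$.

For this $a$, all slopes of the convex function $j\mapsto\log\tau(v_i^j)$ on $[-2\ell,2\ell]$ lie in an interval of length $\Delta_i(a)/2$. This gives the first inequality in (5).

Write $a=(a_0,a')$. Convexity and the bound on unit steps give
$$2\log\tau(v_0)\ge\frac{\phi(a)-\phi(0,a')}{a_0}\ge\frac{\phi(a_0,0)-8rD\Lambda}{a_0}\ge2\log\sigma(v_0)-\Lambda .$$
This gives the second inequality. ∎

We need two further facts. First, by the Archimedean property, $\tau(R^2)=O(1)$ for each fixed $R\in\mathbb R[\mathbf X,\delta]$, uniformly in $0<\delta\le1$.

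Second, Lasserre and Netzer [LN07] proved that if $P\ge0$ on $[-1,1]^r$ and $\epsilon>0$, then $P+\epsilon(1+\sum y_i^{2\ell})$ is a sum of squares for all large $\ell$. Applying this to $P$ minus its minimum gives:

**(LN)** If $P>0$ on $[-1,1]^r$ and $\ell$ is large, then $\tau(P)\ge0$ for every functional $\tau$ on $\mathbb R[\mathbf y]_{2\ell}$ that is nonnegative on squares and has $\tau(1)=1$ and all $\tau(y_i^{2\ell})\le2$.

**Proposition 2.9.** *If $p\in\mathcal I(S)$, then $\varepsilon_d(p)\le e^{-cd}$ for large $d$.*

*Proof.* The Real Nullstellensatz for preorderings [Mar08, §2.2] gives $p^{2N}+\sum_Is_I\prod_{i\in I}g_i=0$, with $N\ge1$ and sums of squares $s_I$. Put $q_0=p^{2N}$, and list the $g_i$ and $s_I$ as $q_1,\dots,q_r$. The identity becomes $q_0+\sum_Iq^{\alpha_I}=0$. Hence
$$v_0+\sum_Iv^{\alpha_I}=\delta R\qquad\text{for a fixed }R\in\mathbb R[\mathbf X,\delta].$$

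Choose $B$ so that all the polynomials $y^{\alpha_I}-\frac12+B\sum_{i=1}^r(y_i-1)^2$ are positive on $[-1,1]^r$. Choose $\ell$ for them by (LN).

Apply Lemma 2.8 with $\delta=e^{-\eta d}$, and put $y_i=v_i/\tau(v_i)$. By (5),
$$\tau(y_i^{2\ell})\le e^{C\eta},\qquad\tau((y_i-1)^2)\le e^{C\eta}-1 .$$
For a small fixed $\eta>0$, (LN) gives $\tau(y^{\alpha_I})\ge0$ for all $I$. Thus $\tau(v_0)=O(\delta)$, and (5) gives $\sigma(p^2)^N\le\sigma(p^{2N})=O(\delta^{1/2})$. ∎

Say that $\mathbf g$ *has a corner for* $p$ if there are a prime $\mathfrak p\not\ni p$ and a valuation of $K_{\mathfrak p}$ with residue field $\mathbb R$ at which all residue forms of $\mathbf g_{\mathfrak p}$ are definite.

**Proposition 2.10.** *Let $p\in\mathcal I(S)$. If $\mathbf g$ has a corner for $p$, then $\varepsilon_d(p)=e^{-\Theta(d)}$. Otherwise $\varepsilon_d(p)\le e^{-cd^2}$ for large $d$.*

*Proof.* At a corner $K_{\mathfrak p}\neq\mathbb R$, because $p$ vanishes on $S$. The first assertion then follows from Proposition 2.5(2), Lemma 2.7 and Proposition 2.9. Suppose now that there is no corner.

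*Step 1: an identity.* We claim that no point of the real spectrum of $\mathbb R[\mathbf X]$ satisfies
$$p\ne0,\qquad(q-q')^2\le4(q+q')^2\quad\text{for all }q,q'\in Q.$$
Such a point would be an ordering of some $K_{\mathfrak p}$ with $p\notin\mathfrak p$. The convex hull of $\mathbb R$ is a valuation ring with residue field $\mathbb R$, and some residue form there is indefinite. So there are $q,q'\in Q\setminus\mathfrak p$ such that $q/q'$ has residue $-1$. This violates the inequality.

The real spectrum is compact in the constructible topology, so finitely many pairs already exclude $p\neq0$. Write $w_i$ and $b_i$ for their sums and differences. Then $w_i\pm b_i\in Q$, and $p$ vanishes wherever all $4w_i^2-b_i^2$ are nonnegative. The Real Nullstellensatz gives

$$p^{2N}+\sum_Is_I\prod_{i\in I}(4w_i^2-b_i^2)=0\tag{6}$$

with $N\ge1$ and sums of squares $s_I$.

*Step 2: moment bounds.* Apply Lemma 2.8, with $\ell=1$ and $\delta=e^{-\eta d^2}$, to
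$$v_0=p^{2N}+\delta,\qquad v_i=w_i+\delta,\qquad v_I=s_I\prod_{i\in I}w_i^2+\delta .$$
Put $L=\delta^{-C/d}=e^{C\eta d}$, $h_i=b_i/v_i$ and $\tau_I=\tau(v_I\,\cdot)/\tau(v_I)$. Let $k=4\lfloor c_1d\rfloor$, with $c_1$ small enough that all expressions below lie in the range where $\tau$ is positive. The constant $c_1$ does not depend on $\eta$.

The identity
$$2v_i(v_i^2-b_i^2)=(v_i+b_i)^2(v_i-b_i)+(v_i-b_i)^2(v_i+b_i)$$
shows that $\tau(v_ih_i^{2j})$ is nonincreasing for $0\le j\le k$. Cauchy–Schwarz and (5) then give
$$\tau(h_i^k)^2\le\tau(v_ih_i^{2k})\,\tau(v_i^{-1})\le L,\qquad
\tau_I(h_i^{k/2})^2\le\frac{\tau(v_I^2)}{\tau(v_I)^2}\,\tau(h_i^k)\le L^2 .$$
By log-convexity of even moments, for any fixed $\ell'$ both $\tau(h_i^{2\ell'})$ and $\tau_I(h_i^{2\ell'})$ are at most $L^{4\ell'/k}$. This is at most $2$ if $\eta$ is small.

Let $P_I=\prod_{i\in I}(4-h_i^2)$. As a polynomial in the $h_i$, it is positive and bounded on the cube. Choose $\ell'$ by (LN), and then choose $\eta$. We obtain $\tau_I(P_I)\ge0$ and $\tau(P_I^2)=O(1)$.

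*Step 3: conclusion.* Replacing $w_i$ by $v_i$ in (6) gives
$$v_0+\sum_Iv_IP_I=\delta\Big(R+\sum_IR_IP_I\Big)$$
for fixed $R,R_I\in\mathbb R[\mathbf X,\delta]$. Applying $\tau$ and Cauchy–Schwarz yields $\tau(v_0)=O(\delta)$. By (5), $\sigma(p^2)^N=O(e^{-\eta d^2/2})$. ∎

This completes the proof of Theorem 2.1.

## 3 Applications to Polynomial Optimization

### 3.1 Finite semialgebraic sets

For finite $S$ and $m=0$, the MoM relaxation is exact [BM20]. The next theorem covers all other finite sets.

**Theorem 3.1.** *Let $S$ be finite and $m>0$. Fix a large enough $t$ and a norm on $(\mathbb R[\mathbf X]_t)^*$. Let $\Delta_d$ be the supremum, over $\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)$, of the distance from $\sigma^{[t]}$ to $\operatorname{conv}(\mathbf e_\xi:\xi\in S)^{[t]}$. For large $d$,*
$$\exp(-Cd^{2m-2})\le\Delta_d\le\exp(-cd).$$
*For every $f$, both $f^*-f^*_{\mathrm{MoM},d}$ and $f^*-f^*_{\mathrm{SoS},d}$ are $O(e^{-cd})$.*

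*Proof.* Since $m>0$, there is $p\in\mathcal I(S)\setminus J$. For $t\ge2\deg p$ we have $\Delta_d\ge c\,\varepsilon_d(p)$, which gives the lower bound.

Let $u_\xi$, $\xi\in S$, be interpolation polynomials for $S$. For every polynomial $b$, the difference $b-\sum_\xi b(\xi)u_\xi^2$ lies in $\mathcal I(S)$. Proposition 2.9 and Cauchy–Schwarz give, uniformly in $\sigma$,
$$\sigma(b)=\sum_\xi\sigma(u_\xi^2)\,b(\xi)+O(e^{-cd}).$$
The weights $\sigma(u_\xi^2)$ are nonnegative and sum to $1+O(e^{-cd})$. Letting $b$ run through a basis bounds $\Delta_d$, and taking $b=f$ bounds the MoM error.

Finally, adjoining a ball constraint from $Q$ gives strong duality [JH16]. Substituting its fixed certificate shows that $f^*_{\mathrm{SoS},d+d_0}\ge f^*_{\mathrm{MoM},d}$ for a constant $d_0$. ∎

The lower bound applies to the moments and to objectives such as $-p^2$. We do not claim it for every individual objective without finite convergence.

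### 3.2 Finitely many minimizers

Now let $S$ be arbitrary. Put $F=f-f^*$ and $\mathcal L^{\min}_{2d}(\mathbf g)=\{\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)\mid\sigma(F)=0\}$.

**Corollary 3.2.** *Suppose that the MoM relaxation has finite convergence and that $f$ has finitely many minimizers on $S$. Suppose that $m'=\dim\mathbb R[\mathbf X]/\operatorname{supp}\mathcal Q(\mathbf g,\pm F)$ is positive. For large fixed $t$ and large $d$, the Hausdorff distance between $\mathcal L^{\min}_{2d}(\mathbf g)^{[t]}$ and the truncated probability measures on the minimizers lies between $\exp(-Cd^{2m'-2})$ and $\exp(-cd)$.*

*Proof.* Let convergence occur at order $d_0$. Then every element of $\mathcal L_{2d_0}(\mathbf g)$ is nonnegative on $F$, as one sees by adding the evaluation at a minimizer and normalizing.

So for $\sigma\in\mathcal L^{\min}_{2d}(\mathbf g)$, the quadratic form $b\mapsto\sigma(Fb^2)$ is positive semidefinite on $\mathbb R[\mathbf X]_{d-d_0}$ and vanishes at $1$. Hence $\sigma(Fb)=0$ on that space, and
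$$\mathcal L^{(1)}_{2d}(\mathbf g,\pm F)^{[t]}\subset\mathcal L^{\min}_{2d}(\mathbf g)^{[t]}\subset\mathcal L^{(1)}_{d-d_0}(\mathbf g,\pm F)^{[t]}.$$
Apply Theorem 3.1 to $(\mathbf g,\pm F)$. ∎

### 3.3 Conditioning of generic moment matrices

**Corollary 3.3.** *If $\operatorname{supp}Q=0$, some $\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)$ has a moment matrix $(\sigma(\mathbf X^{\alpha+\beta}))_{|\alpha|,|\beta|\le d}$ with all eigenvalues between $\exp(-Cd^{2n-1})$ and $\exp(Cd^{2n-1})$.*

*Proof.* Apply Theorem 2.6 to $\mathbf g_{(0)}$, with $A=\mathbb R[\mathbf X]$ and $\Omega$ the unit polydisc. Monomials have norm $1$, and $\|a\|$ dominates the Euclidean norm of the coefficients of $a$. Take $\sigma=\lambda/\lambda(1)$. ∎

The exponent $2n-1$ is optimal for every $n\ge2$, as the next section shows.

## 4 Examples

We construct systems $\mathbf g^{(k)}$ of nonconstant polynomials of degree at most two, each containing the unit ball constraint. Start with
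$$\mathbf g^{(0)}=(1-X_1^2),\qquad\mathbf g^{(1)}=(1-X_1^2-X_2^2,\ -X_1X_2,\ X_1-X_2,\ X_2-X_1^2).$$
The second is Scheiderer's example of a point defined by a quadratic module with zero support [Sch05].

If $\mathbf g^{(k)}=(g_i)_i$ has variables $\mathbf X=(X_1,\dots,X_n)$, add a variable $T=X_{n+1}$ and put
$$\mathbf g^{(k+2)}=\big((T^2g_i(\mathbf X/T))_i,\ \ T,\ \ X_n-2T,\ \ 1-\|\mathbf X\|^2-T^2\big).$$

**Theorem 4.1.** *Let $k\ge1$ and $n=\lceil k/2\rceil+1$. Then $\mathcal S(\mathbf g^{(k)})=\{0\}\subset\mathbb R^n$, the support of $\mathcal Q(\mathbf g^{(k)})$ is zero, and*
$$\varepsilon_d(X_n)=\exp(-\Theta(d^k)).$$
*For $f=-X_n$, the errors of the MoM and SoS relaxations are also $\exp(-\Theta(d^k))$.*

Taking $k=2n-2$ shows that the lower bounds in Theorems 2.1 and 3.1 are attained for every $m=n\ge2$.

Write $\varepsilon^{(k)}_d$ for the defect of the last variable of $\mathbf g^{(k)}$. The proof rests on a recursion.

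**Lemma 4.2.** *For $k\ge0$ and $l\ge1$, we have $\varepsilon^{(k+2)}_{3l+1}\le\big(\varepsilon^{(k)}_l/4\big)^{4l^2}$.*

*Proof.* Put $\varepsilon=\varepsilon^{(k)}_l$. If $\lambda\in\mathcal L_{4l}(\mathbf g^{(k)})$ and $j<l$, then $\lambda(X_n^{2j}\,\cdot)\in\mathcal L_{2l}(\mathbf g^{(k)})$. Hence $\lambda(X_n^{2j+2})\le\varepsilon\lambda(X_n^{2j})$. When $\lambda(X_n^{2j})=0$, this follows from the ball constraint. Therefore

$$\lambda(X_n^{2l})\le\varepsilon^l\lambda(1).\tag{7}$$

Let $\sigma\in\mathcal L^{(1)}_{6l+2}(\mathbf g^{(k+2)})$, and set $\mu_j=\sigma(T^j)$ and $\nu_j=\sigma(T^{j-2l}X_n^{2l})$.

For even $j\in[4l,6l]$, the functional $b\mapsto\sigma(T^jb(\mathbf X/T))$ belongs to $\mathcal L_{4l}(\mathbf g^{(k)})$. Indeed, this substitution sends squares to squares. If $\deg(g_iq^2)\le4l$, then $\deg q\le2l-1$, and it sends $g_iq^2$ to $T^2g_i(\mathbf X/T)$ times the square of the polynomial $T^{j/2-1}q(\mathbf X/T)$. So (7) gives $\nu_j\le\varepsilon^l\mu_j$.

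For odd $j\in(4l,6l)$, the polynomial $T^{j-2l}(X_n^{2l}-(2T)^{2l})$ is a sum of squares times
$$T(X_n^2-4T^2)=T(X_n-2T)^2+4T^2(X_n-2T).$$
So $\nu_j\ge4^l\mu_j$. Since $\nu_j^2\le\nu_{j-1}\nu_{j+1}$, we obtain for these $l$ odd indices

$$\mu_j^2\le\eta\,\mu_{j-1}\mu_{j+1},\qquad\eta=(\varepsilon/4)^{2l}.\tag{8}$$

The constraint $T$ makes $\mu_0,\dots,\mu_{6l+2}$ nonnegative and log-convex. We may assume $\mu_2>0$, and then all the $\mu_j$ are positive. The ratios $r_j=\mu_{j+1}/\mu_j$ are nondecreasing. The ball constraint gives $r_{6l}r_{6l+1}\le1$, so $r_{6l}\le1$.

By (8), $r_0\le r_1\le r_{4l}\le\eta^l$. Hence $\sigma(T^2)=r_0r_1\le\eta^{2l}$. ∎

*Proof of Theorem 4.1.* On $\mathcal S(\mathbf g^{(1)})$ we have $x_1\ge x_2\ge x_1^2$ and $x_1x_2\le0$, so $x=0$. On $\mathcal S(\mathbf g^{(k+2)})$ we have $0\le2T\le X_n\le\|\mathbf X\|\le T$, so all variables vanish.

We have $\varepsilon^{(0)}_d\le1$, and $\varepsilon^{(1)}_d\le e^{-cd}$ by Proposition 2.9. Lemma 4.2 and monotonicity in $d$ give $\varepsilon^{(k)}_d\le\exp(-cd^k)$ for $k\geq1$ and large $d$.

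For the reverse inequality, we show by induction that $(1,\mathbf g^{(k)})$ has exponent $k+1$ over the field of rational functions. For $k=0$ this is Proposition 2.5(1).

For $k=1$, substitute $X_1=xy$ and $X_2=xy^2$. The entries become
$$1,\qquad1-x^2y^2-x^2y^4,\qquad-x^2y^3,\qquad xy(1-y),\qquad xy^2(1-x).$$
At the lexicographic valuation centred at $x=y=0$, the first two give a positive residue form. Each of the others is alone in its parity class. So Proposition 2.5(2) applies.

For the induction step, use the coordinates $\mathbf x=\mathbf X/T$ and $T$. The residue forms of $(1,\mathbf g^{(k+2)})$ along $T=0$ are
$$(1,\ \mathbf g^{(k)}(\mathbf x),\ 1)\qquad\text{and}\qquad(1,\ x_n-2).$$
They have exponents $k+1$ and $1$. Proposition 2.5(3) gives exponent $k+3$.

Lemma 2.7 now gives $\varepsilon_d(p)\ge\exp(-O(d^k))$ for every fixed $p\ne0$. In particular the support is zero.

Finally, $X_n$ and $1-X_n$ belong to $Q_2$, so
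$$X_n-X_n^2=X_n(1-X_n)^2+X_n^2(1-X_n)\in Q_4 .$$
Thus $\sigma(X_n^2)\le\sigma(X_n)\le\sigma(X_n^2)^{1/2}$ for every feasible $\sigma$ of order $d\ge2$. This gives the MoM error. The SoS error equals it by [JH16]. ∎

For $k=2n-2$, inequality (7) with $l=\lfloor d/2\rfloor$ shows that every feasible moment matrix of order $d$ has a diagonal entry at most $\exp(-cd^{2n-1})$. This proves the optimality of Corollary 3.3.

**Example 4.3 (Nearly exact).** The system $\mathbf g^{(4)}$ is
$$Y^2-X^2,\quad YZ,\quad Z(X-2Y),\quad Z^2-X^2-Y^2,\quad Z,\quad Y-2Z,\quad1-X^2-Y^2-Z^2 .$$
For $f=-Z$, no relaxation reaches $f^*=0$. Yet Lemma 4.2 gives $\varepsilon^{(2)}_4\le4^{-4}$ and then $\varepsilon^{(4)}_{13}\le4^{-320}$. Hence
$$0<f^*-f^*_{\mathrm{MoM},13}\le2^{-320}<10^{-96}.$$

**Example 4.4 (The slowest rate in every dimension).** Add to $\mathbf g^{(1)}$ the variables $X_3,\dots,X_n$ and the constraints $X_2^2-X_j^2$ for $j\ge3$. The module remains Archimedean and still defines the origin.

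Substitute $X_1=xy$, $X_2=xy^2$ and $X_j=X_2z_j$. Each new constraint becomes a square times $1-z_j^2$, so the residue forms at $x=y=z_j=0$ remain definite. By Proposition 2.5(2), Lemma 2.7 and Proposition 2.9, the support is zero and $\varepsilon_d(X_2)=e^{-\Theta(d)}$. So the upper bound in Theorem 2.1 is also attained for every $m\ge2$.

For $m\ge3$, we do not know whether the defect of a polynomial in $\mathcal I(S)\setminus J$ must always have the form $\exp(-\Theta(d^k))$ with $k$ an integer.
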